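# Doubly structured mappings $\Delta X=Y$, $\Delta^*Z=W$: sharp limits on minimizing two norms at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class $\mathbb S$ of $n\times n$ matrices, we consider the matrices $\Delta=[\Delta_1~\Delta_2]$ with $\Delta_1\in\mathbb S$, $\Delta X=Y$ and $\Delta^*Z=W$, where the data may have several columns. For positive semidefinite $\Delta_1$, we construct data on which every solution exceeds either the minimal spectral norm or the minimal Frobenius norm by a factor of nearly $n^{1/4}/2$. This is optimal up to an additive $1/2$. For the same class, the worst-case factor that the Frobenius minimizer loses in the spectral norm is exactly $(\sqrt n+1)/2$. For (skew-)Hermitian, (skew-)symmetric and dissipative $\Delta_1$, this factor is $\pi^{-1}\log n+O(1)$, although some solution is always within a factor $12$ of both minima. In the (skew-)Hermitian and (skew-)symmetric cases, no formula linear in $Y$ and $W$ improves the leading term. For dissipative mappings without the block $\Delta_2$, the factor is at most $34$. The examples have $n$ columns and strongly graded entries. With $k$ columns, the upper bounds hold with $n$ replaced by $\min(n,4k)$.

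## 1. Introduction

**Problem 1** (Doubly structured mappings in two norms). Let $\mathbb S\subseteq\mathbb C^{n,n}$ be closed and convex, let $X,W\in\mathbb C^{n+m,k}$ and $Y,Z\in\mathbb C^{n,k}$, and suppose that
$$\mathcal S:=\{\Delta=[\Delta_1~\Delta_2]:\ \Delta_1\in\mathbb S,\ \Delta_2\in\mathbb C^{n,m},\ \Delta X=Y,\ \Delta^*Z=W\}$$
is nonempty and does not contain $0$. Let $\mu_2$ and $\mu_F$ be the minimal spectral and Frobenius norms on $\mathcal S$, and let $H$ be the unique solution with $\|H\|_F=\mu_F$.

- *Minimal Frobenius norm solution:* How large can $\rho:=\|H\|/\mu_2$ be?
- *Arbitrary solutions:* How large can $\gamma:=\min_{\Delta\in\mathcal S}\max\{\|\Delta\|/\mu_2,\ \|\Delta\|_F/\mu_F\}$ be?
- *Explicit formulas:* If $\mathbb S$ is a linear class, can a solution that depends linearly on $(Y,W)$ stay within a constant factor of $\mu_2$?

We write $\rho_{\mathbb S}(n)$ and $\gamma_{\mathbb S}(n)$ for the suprema of $\rho$ and $\gamma$ over all $m$, $k$ and all such data.

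Doubly structured mappings (DSMs) were introduced by Baghel and Sharma [2] to study backward errors of pencils from optimal control [13]. For $k=1$ they describe $\mathcal S$ and find $H$ under extra hypotheses, for instance that the first $n$ entries of $X$ form a multiple of $Z$. Their formulas for Jordan and Lie algebras are real-linear in $(Y,W)$. They allow several columns in the Type-1 dissipative problem ($m=0$), provided $X$ and $Z$ have the same range. Several columns are needed whenever several eigenpairs are treated together.

In earlier mapping problems, the Frobenius minimizer also serves for the spectral norm, whatever the number of columns. Structured solutions of $\Delta X=Y$ in a Jordan or Lie algebra were found in [9] for vectors and in [1] for matrices, and the formulas of [1, Theorem 3.3] give $\rho\le2$. The same bound holds for the unstructured two-sided problem of [12]. In the one-sided semidefinite problem, one matrix is minimal in both norms [11, 12]. We show that the theory of [2] has no such extension, and we determine the size of the failure.

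**Table 1.** Worst-case losses.

| Structure of $\Delta_1$ | $\rho_{\mathbb S}(n)$ | $\gamma_{\mathbb S}(n)$ | Result |
|---|---|---|---|
| Jordan or Lie algebra | $\pi^{-1}\log n+O(1)$ | at most $12$ | Theorems 1, 2 |
| positive semidefinite | $(\sqrt n+1)/2$ | between $n^{1/4}/2$ and $(n^{1/4}+1)/2$ | Theorem 3 |
| dissipative, $m=0$ only | at most $34$ | at most $4$ | Theorems 4, 5 |
| dissipative | $\pi^{-1}\log n+O(1)$ | at most $4$ | Theorem 5 |

For Jordan and Lie algebras, the logarithmic loss is shared by all linear formulas, but a nonlinear choice avoids it. In the semidefinite case no choice avoids a polynomial loss, and $\rho_{\mathbb S}(n)$ is as large as it can be for any closed convex set of matrices with $n$ rows. The constants $4$, $12$ and $34$ are not claimed to be optimal.

That minimizers can depend on the norm was shown for rank-constrained generalized nearness problems in [16]. Several of our tools are classical. The logarithmic growth of triangular truncation is due to Kwapień and Pełczyński [8], and Lemma 1(i) rests on the Schur multiplier estimates of Mathias [10]. The averaging in Theorem 1 is Rudin's argument [15]. Joint control of the two norms was proved for triangular completions by Kaftal, Larson and Weiss [7]; see also [3, 14]. Lemma 3 is a counterpart for matrix inequalities, and its proof imitates the cut-off by outer functions used in Hardy spaces [5].

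Section 2 collects the tools. Sections 3, 4 and 5 treat Jordan and Lie algebras, semidefinite matrices and dissipative matrices, respectively. Section 6 gives a consequence for backward errors.

**Notation.** The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The symbol $\nu$ denotes an arbitrary unitarily invariant norm, applied to matrices of different sizes by bordering with zeros. We set $\mathcal P_X=I-XX^\dagger$. The entrywise product is $A\circ B$, and $\mathcal L(A)$ is the strictly lower triangular part of $A$. The first $n$ rows of $X$ and $W$ are $X_1$ and $W_1$, and the remaining rows are $X_2$ and $W_2$. Herm, SHerm, Sym, SSym and PSD are the Hermitian, skew-Hermitian, complex symmetric, complex skew-symmetric and positive semidefinite matrices, and $\mathrm{Diss}=\{A:A+A^*\succeq0\}$. Logarithms are natural.

## 2. Preliminaries

We use Hölder's inequality for Schatten norms, the bound $\nu(ABC)\le\|A\|\nu(B)\|C\|$, and the implications
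$$0\preceq A\preceq B\ \Rightarrow\ \nu(A)\le\nu(B),\qquad \begin{bmatrix}A&C\\C^*&B\end{bmatrix}\succeq0\ \Rightarrow\ \nu(C)^2\le\nu(A)\nu(B);\tag{1}$$
see [4]. Let $S_n$ be the $n\times n$ matrix with zero diagonal and entries $1/(\pi(j-l))$ for $j\ne l$. Hilbert's inequality, and testing with the all-ones vector, give
$$\|S_n\|\le1,\qquad \|\mathcal L(S_n)\|\ge\frac1{\pi n}\sum_{d=1}^{n-1}\frac{n-d}{d}>\frac{\log n-1}{\pi}.\tag{2}$$

**Lemma 1.** *Let $T=\operatorname{diag}(t_1,\dots,t_r)\succ0$ and $R\in\mathbb C^{r,r}$, and let $\Lambda_0$ be the Hermitian solution of $\Lambda_0T^2+T^2\Lambda_0=RT+TR^*$. Then:*

*(i) $\nu(\Lambda_0T)\le(2+\pi^{-1}\log r)\,\nu(R)$.*

*(ii) $\nu(T^{1/2}\Lambda_0T^{1/2})\le\sqrt2\,\nu(R)$.*

*(iii) If $\Lambda$ is Hermitian and $\Lambda T^2+T^2\Lambda\succeq0$, then $\Lambda\succeq0$. If in addition $\Lambda\preceq\Lambda_0$, then $\nu(\Lambda T)\le2\nu(R)$.*

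*Proof.* Define
$$A_{jl}=\frac{t_l^2}{t_j^2+t_l^2},\qquad B_{jl}=\frac{t_jt_l}{t_j^2+t_l^2},\qquad C_{jl}=\frac{t_j^{1/2}t_l^{3/2}}{t_j^2+t_l^2}.$$
For $a\in\{0,\frac12\}$, the Fourier transform of the hyperbolic secant and a shift of contour give
$$\frac{e^{ax}}{2\cosh x}=\int_{\mathbb R}e^{\mathrm isx}\kappa_a(s)\,ds,\qquad \kappa_a(s)=\frac1{4\cosh(\pi(s+\mathrm ia)/2)}.$$
Here $\kappa_0>0$ and $\int\kappa_0=\frac12$. Also $|\kappa_{1/2}|\le\sqrt2\,\kappa_0$, because $|\cosh(u+\mathrm i\pi/4)|^2=\cosh^2u-\frac12$. Taking $x=\log(t_l/t_j)$, we obtain for every $M\in\mathbb C^{r,r}$
$$B\circ M=\int\kappa_0(s)\,T^{-\mathrm is}MT^{\mathrm is}ds,\qquad C\circ M=\int\kappa_{1/2}(s)\,T^{-\mathrm is}MT^{\mathrm is}ds.\tag{3}$$
Thus $\nu(B\circ M)\le\nu(M)/2$ and $\nu(C\circ M)\le\nu(M)/\sqrt2$. Since $T^{1/2}\Lambda_0T^{1/2}=C\circ R+(C\circ R)^*$, (ii) follows.

For (iii), put $M=T^{-1/2}(\Lambda T^2+T^2\Lambda)T^{-1/2}\succeq0$ and $N=T^{1/2}\Lambda T^{1/2}$. Then $N=B\circ M$ and $\Lambda T=C\circ M$. By (3),
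$$\begin{bmatrix}\sqrt2N&\Lambda T\\T\Lambda&\sqrt2N\end{bmatrix}=\int\begin{bmatrix}\sqrt2\kappa_0&\kappa_{1/2}\\\overline{\kappa_{1/2}}&\sqrt2\kappa_0\end{bmatrix}\otimes T^{-\mathrm is}MT^{\mathrm is}\,ds\succeq0.$$
Hence $\Lambda\succeq0$ and $\nu(\Lambda T)\le\sqrt2\nu(N)$. If $\Lambda\preceq\Lambda_0$, then $\nu(N)\le\sqrt2\nu(R)$ by (1) and (ii).

For (i), note that $\Lambda_0T=A\circ R+B\circ R^*$. Let $\xi_1,\dots,\xi_r$ be independent exponential random variables with rates $t_1^2,\dots,t_r^2$. Then $2A_{jl}-1=\mathbb E\operatorname{sign}(\xi_j-\xi_l)$. So $(2A_{jl}-1)$ is an average of matrices that are permutation similar to $(\operatorname{sign}(j-l))$. With $\theta_q=(2q-1)\pi/r$, discrete Fourier inversion gives
$$\operatorname{sign}(d)=\frac1{\mathrm ir}\sum_{q=1}^r\cot(\theta_q/2)\,e^{\mathrm id\theta_q},\qquad |d|<r.$$
Entrywise multiplication by $(e^{\mathrm i(j-l)\theta})$ is a unitary similarity. Multiplication by $(2A_{jl}-1)$ therefore increases $\nu$ by a factor of at most
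$$\frac1r\sum_{q=1}^r|\cot(\theta_q/2)|\le\frac4\pi\sum_{1\le q\le r/2}\frac1{2q-1}\le\frac4\pi+\frac2\pi\log r.$$
Hence $\nu(\Lambda_0T)\le(1+2/\pi+\pi^{-1}\log r)\nu(R)$. ∎

### 2.1. Mapping results

We first turn the DSM problem into a matrix equation or inequality, using the parametrization of [12].

**Lemma 2.** *Let $\Delta X=Y$ and $\Delta^*Z=W$ be solvable. Put $\Delta_0=(WZ^\dagger)^*+\mathcal P_ZYX^\dagger$ and $\Delta(R)=\Delta_0+\mathcal P_ZR\mathcal P_X$ for $R\in\mathbb C^{n,n+m}$. Every $\Delta(R)$ solves the two equations. Every solution $\Delta$ equals $\Delta(R)$ with $R=\mathcal P_Z\Delta\mathcal P_X$, and then*
$$\nu(R)\le\nu(\Delta),\qquad\nu(\Delta_0)\le2\nu(\Delta),\qquad\|\Delta\|_F^2=\|\Delta_0\|_F^2+\|R\|_F^2.$$

*Proof.* For each solution $\Delta$ we have $\Delta_0=\Delta-\mathcal P_Z\Delta\mathcal P_X$, and hence $\mathcal P_Z\Delta_0\mathcal P_X=0$. All assertions follow from these two identities. ∎

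Let $U=\mathcal P_Z$, and let $V$ consist of the first $n$ columns of $\mathcal P_X$. The first block of $\Delta(R)$ satisfies
$$\Delta_1+\Delta_1^*=G(R):=Q+U^*RV+V^*R^*U\tag{4}$$
for a fixed Hermitian matrix $Q$. So the class SHerm corresponds to $G(R)=0$, and Diss to $G(R)\succeq0$. In both cases $H=\Delta_0+R_F$, where $R_F$ is the feasible $R$ of minimal Frobenius norm. We use two devices, which apply to (4) with arbitrary $U$ and $V$.

*Normal form.* Suppose that $U$ and $V$ are injective on a nonzero subspace of $\mathbb C^n$. Diagonalize the forms $\|U\xi\|^2$ and $\|V\xi\|^2$ simultaneously on it. This gives a basis matrix $F$ of the subspace with
$$UF=\hat U,\qquad VF=\hat VT,\qquad F^*(G(R)-Q)F=\hat RT+T\hat R^*,\qquad \hat R:=\hat U^*R\hat V,\tag{5}$$
where $\hat U$ and $\hat V$ have orthonormal columns and $T\succ0$ is diagonal.

*Bordering.* Append the block row $\varepsilon I_n$ to $U$ and to $V$, and enlarge $R$ accordingly. This makes $U$ and $V$ injective. A feasible $R$ stays feasible when bordered with zeros. Conversely, if $R_\varepsilon$ is a bounded family of feasible matrices for the bordered problems, then every limit point of their leading blocks as $\varepsilon\to0$ is feasible for the original problem.

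**Lemma 3.** *Let $G$ have the form (4), let $\alpha,\beta>0$, and let $\|R'\|\le\alpha$ and $\|R''\|_F\le\beta$.*

*(i) If $G(R')\succeq0$ and $G(R'')\succeq0$, then $G(R)\succeq0$ for some $R$ with $\|R\|\le2\alpha$ and $\|R\|_F\le2\beta$.*

*(ii) If $G(R')=G(R'')=0$, then $G(R)=0$ for some $R$ with $\|R\|\le10\alpha$ and $\|R\|_F\le10\beta$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *For each of the classes* Herm, SHerm, Sym, SSym, PSD *and* Diss, *a problem with $k$ columns has the same $\rho$ and $\gamma$ as a problem whose structured block has order $\min(n,4k)$.*

*Proof.* First exclude Sym and SSym. Let $B$ have $\min(n,4k)$ orthonormal columns whose span contains the columns of $X_1,W_1,Y,Z$. Multiply these four matrices by $B^*$ and keep $X_2,W_2$. The map $\Delta\mapsto[B^*\Delta_1B~~B^*\Delta_2]$ takes solutions to solutions of the smaller problem and increases neither norm. The map $\Delta\mapsto[B\Delta_1B^*~~B\Delta_2]$ goes in the other direction and preserves both norms.

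For Sym and SSym, let the span contain the columns of $\bar X_1,\bar W_1,Y,Z$. Use the data $B^TX_1,B^TW_1,B^*Y,B^*Z$ and the first blocks $B^*\Delta_1\bar B$ and $B\Delta_1B^T$. ∎

All our examples have $m=k=n$ and
$$X=\begin{bmatrix}T\\-I_n\end{bmatrix},\qquad T=\operatorname{diag}(t_1,\dots,t_n),\qquad t_j=\tau^j,\qquad Z=0,\qquad W=0,\tag{6}$$
with $n$ fixed and $\tau\to\infty$. For every $Y\in\mathbb C^{n,n}$, the solutions are $\Delta=[K~~KT-Y]$ with $K\in\mathbb S$. Remark 1 shows how to give $Z$ full column rank.

## 3. Lower bounds for structures from a Jordan or a Lie algebra

For the Jordan and Lie algebras $\mathbb S$ of [2], there is a unitary $M$ such that $M\mathbb S$ is one of Herm, SHerm, Sym and SSym. Replacing $(\Delta,Y,Z)$ by $(M\Delta,MY,MZ)$ preserves both norms, so it suffices to treat these four classes.

Fix the data (6). A *solution rule* is a map $\Phi$ that assigns a solution $\Phi(Y)$ to each $Y\in\mathbb C^{n,n}$. We write $\mu_2(Y)$ for the minimal spectral norm of a solution.

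**Theorem 1.** *Let $\mathbb S\in\{\mathrm{Herm},\mathrm{SHerm},\mathrm{Sym},\mathrm{SSym}\}$, and let $\tau$ in (6) be sufficiently large in terms of $n$. If a solution rule satisfies*
$$\|\Phi(Y)-\Phi(Y')\|\le c\,\mu_2(Y-Y')\quad\text{for all }Y,Y',\tag{7}$$
*then $c>(\log n-1)/\pi$. In particular, for every real-linear solution rule there is a $Y$ with*
$$\|\Phi(Y)\|>\frac{\log n-1}{\pi}\,\mu_2(Y).$$

*Proof.* Choosing $K=0$ shows that $\mu_2(Y)\le\|Y\|$. A rule satisfying (7) is thus Lipschitz, and by Rademacher's theorem it is differentiable at some point. Its derivative there is a real-linear solution rule satisfying (7). So we need only consider real-linear rules.

Suppose that such rules exist with $c=(\log n-1)/\pi$ along a sequence $\tau\to\infty$. Write $\Phi(Y)=[K~~{-\Psi_\tau(Y)}]$, so that $\Psi_\tau(Y)=Y-KT$. Along a subsequence, $\Psi_\tau$ converges to a real-linear map $\Psi$ with $\|\Psi(Y)\|\le c\|Y\|$.

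In all four classes $|K_{jl}|=|K_{lj}|$. For $j>l$ this gives
$$|(KT)_{jl}|=\tau^{l-j}|(KT)_{lj}|\le\tau^{-1}(1+c)\|Y\|.$$
Therefore
$$\mathcal L(\Psi(Y))=\mathcal L(Y).\tag{8}$$

Next let $Y$ be strictly upper triangular. Take $K\in\mathbb S$ with zero diagonal and $K_{jl}=Y_{jl}/t_l$ for $j<l$. Then $[K~~KT-Y]\to0$, so $\mu_2(Y)\to0$ and $\Psi(Y)=0$. It follows that, for $Y$ with zero diagonal, each entry of $\Psi(Y)$ is a fixed linear combination of the numbers $Y_{jl}$ and $\bar Y_{jl}$ with $j>l$.

Let $\mathcal A_{\varphi,\theta}$ multiply the $(j,l)$ entry of a matrix by $e^{\mathrm i(\varphi+(j-l)\theta)}$. This map preserves the spectral norm. Average $\mathcal A_{\varphi,\theta}^{-1}\Psi(\mathcal A_{\varphi,\theta}S_n)$ over $\varphi,\theta\in[0,2\pi]$. The average over $\varphi$ removes the conjugated terms. The average over $\theta$ leaves in position $(a,b)$ only terms with $j-l=a-b$. The result is therefore strictly lower triangular, and by (8) it equals $\mathcal L(S_n)$. Hence $\|\mathcal L(S_n)\|\le c$, contradicting (2). ∎

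The constant $1/\pi$ cannot be increased, and some restriction on the rule is necessary.

**Theorem 2.** *For $\mathbb S\in\{\mathrm{Herm},\mathrm{SHerm},\mathrm{Sym},\mathrm{SSym}\}$,*
$$\frac{\log n-1}{\pi}\le\rho_{\mathbb S}(n)\le\frac{\log n}{\pi}+5,\qquad\gamma_{\mathbb S}(n)\le12.$$

*Proof.* The least-norm solution of a real-linear system is real-linear in the right-hand side. The lower bound thus follows from Theorem 1.

Let $\mathbb S=\mathrm{SHerm}$, $\Delta\in\mathcal S$ and $R=\mathcal P_Z\Delta\mathcal P_X$. Border $U$ and $V$, and let $R_\varepsilon$ be the solution of the bordered equation $G=0$ with minimal Frobenius norm. It lies in the range of the adjoint of $R\mapsto G(R)-Q$, so $R_\varepsilon=U\Lambda V^*$ with $\Lambda$ Hermitian.

Apply (5) on $\mathbb C^n$ and write $\Lambda=F\Lambda_0F^*$. Then $R_\varepsilon=\hat U\Lambda_0T\hat V^*$, and the equation $G(R_\varepsilon)=G(R)$ becomes $\Lambda_0T^2+T^2\Lambda_0=\hat RT+T\hat R^*$. By Lemma 1(i),
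$$\|R_\varepsilon\|\le(2+\pi^{-1}\log n)\|\Delta\|.$$
Since $\|R_\varepsilon\|_F\le\|R_F\|_F$, the leading blocks of $R_\varepsilon$ converge to $R_F$. Lemma 2 now gives $\rho\le4+\pi^{-1}\log n$.

Lemmas 2 and 3(ii), with $\alpha=\mu_2$ and $\beta=\mu_F$, give $\gamma\le12$. Multiplication by $\mathrm i$ transfers both bounds to Herm.

For Sym and SSym, put
$$A^\sharp=\begin{bmatrix}0&\bar A\\A&0\end{bmatrix}.$$
Consider the Hermitian, respectively skew-Hermitian, problem of order $2n$ with data $\operatorname{diag}(X_j,\bar X_j)$ and $\operatorname{diag}(W_j,\bar W_j)$ for $j=1,2$, together with $Y^\sharp$ and $Z^\sharp$. Each $\Delta\in\mathcal S$ yields the solution $[\Delta_1^\sharp~\Delta_2^\sharp]$, whose two norms are $\|\Delta\|$ and $\sqrt2\|\Delta\|_F$.

Conversely, let $\Gamma=[\Gamma_1~\Gamma_2]$ solve the doubled problem, and let $A_j$ and $B_j$ be the lower left and upper right blocks of $\Gamma_j$. Then $\Delta_j=(A_j+\bar B_j)/2$ defines an element of $\mathcal S$ with $\|\Delta\|\le\|\Gamma\|$ and $\sqrt2\|\Delta\|_F\le\|\Gamma\|_F$. The two problems therefore have the same $\rho$ and $\gamma$. Finally, $4+\pi^{-1}\log(2n)\le5+\pi^{-1}\log n$. ∎

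## 4. Lower bounds for doubly structured semidefinite mappings

The definitions of $\rho$ and $\gamma$ make sense for any nonempty closed convex set of matrices that does not contain $0$. We begin with what convexity alone implies.

**Lemma 5.** *For every such set of matrices with $n$ rows, $\rho\le(\sqrt n+1)/2$ and $\gamma\le(n^{1/4}+1)/2$.*

*Proof.* Let $H'$ have minimal spectral norm. Since $H$ is the point of the set nearest to $0$ in the Frobenius norm,
$$\|H\|_F^2\le\operatorname{Re}\operatorname{trace}(H^*H')\le\|H\|_1\,\mu_2.$$
Let $\sigma\in\mathbb R^n$ list the singular values of $H$ in decreasing order, and let $\mathbf 1$ be the all-ones vector. Then $\rho\le(e_1^T\sigma)(\mathbf 1^T\sigma)/\sigma^T\sigma$. This is at most the largest eigenvalue of $(e_1\mathbf 1^T+\mathbf 1e_1^T)/2$, which is $(\sqrt n+1)/2$.

Put $a=\rho-1$ and $b=\|H'\|_F/\mu_F-1$. If $ab=0$, then $\gamma=1$. Otherwise the matrix $(bH+aH')/(a+b)$ shows that
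$$\gamma\le1+\frac{ab}{a+b}\le1+\frac{\sqrt{ab}}2.$$
The second bound now follows from
$$(1+\sqrt{ab})^2\le(1+a)(1+b)=\frac{\|H\|}{\|H\|_F}\cdot\frac{\|H'\|_F}{\|H'\|}\le\sqrt n.\qquad∎$$

**Theorem 3.** *For every $n$,*
$$\rho_{\rm PSD}(n)=\frac{\sqrt n+1}2,\qquad \frac{n^{1/4}}2\le\gamma_{\rm PSD}(n)\le\frac{n^{1/4}+1}2.$$
*The lower bounds hold already for the suprema over real data of the form (6).*

*Proof.* The upper bounds are Lemma 5. For the lower bounds, fix $p\in\mathbb R^n$ with positive entries summing to $1$, and let $g$ be the unit vector with $g_j=\sqrt{p_j}$. In (6) take
$$Y=T^{-1/2}MT^{1/2},\qquad M=\sqrt\tau\,(I-gg^T)-gg^T.$$
Substituting $K=T^{-1/2}(M+C)T^{-1/2}$, we see that the solutions are exactly
$$\Delta=\big[\,T^{-1/2}(M+C)T^{-1/2}\quad T^{-1/2}CT^{1/2}\,\big],\qquad C=C^*,\quad M+C\succeq0.\tag{9}$$
We show that, as $\tau\to\infty$, this constraint reduces to one linear inequality on the diagonal of $\Delta_2$.

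Let $d\in\mathbb R^n$ be the diagonal of $\Delta_2$, which is also the diagonal of $C$. For $j<l$ we have $|C_{jl}|=\tau^{(j-l)/2}|(\Delta_2)_{jl}|\le\tau^{-1/2}\|\Delta_2\|$. Since $g^TMg=-1$ and $\sum_{j\ne l}g_jg_l\le n$, the inequality $g^T(M+C)g\ge0$ gives
$$p^Td\ge1-n\tau^{-1/2}\|\Delta_2\|.\tag{10}$$

Conversely, fix $d\in\mathbb R^n$ with $p^Td>1$ and put $C=\operatorname{diag}(d)$. In an orthonormal basis beginning with $g$, the matrix $M+C$ has leading entry $p^Td-1>0$, an off-diagonal block independent of $\tau$, and trailing block $\sqrt\tau I+O(1)$. It is therefore positive definite for large $\tau$. The first block in (9) is $O(\tau^{-1/2})$. Hence
$$[\,0~~\operatorname{diag}(d)\,]\ \text{ is a limit of solutions whenever }p^Td>1.\tag{11}$$

Apply (11) to $d=(1+\varepsilon)\mathbf 1$ and to $d=(1+\varepsilon)p/\|p\|^2$, and use (10) for the opposite inequalities. This gives
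$$\mu_2\to1,\qquad\mu_F\to1/\|p\|.\tag{12}$$

Any limit point of $H$ has Frobenius norm $1/\|p\|$ and satisfies $p^Td\ge1$. By the equality case of the Cauchy–Schwarz inequality, it equals $[\,0~~\operatorname{diag}(p)/\|p\|^2\,]$. Thus $\rho\to\max_jp_j/\|p\|^2$. Choose $p$ proportional to $(1,\beta,\dots,\beta)$ with $\beta=1/(\sqrt n+1)$. Then
$$\rho\to\frac{1+(n-1)\beta}{1+(n-1)\beta^2}=\frac{\sqrt n+1}2.$$

For $\gamma$, take instead $\beta=n^{-3/4}$. For each $\tau$ choose a solution that attains $\gamma$. These solutions are bounded by Lemma 5 and (12), so along a subsequence they converge and $\gamma\to c$. By (10) and (12), the diagonal $d$ in the limit satisfies $p^Td\ge1$, $|d_1|\le c$ and $\|d\|\le c/\|p\|$. Consequently
$$1\le c\left(p_1+\frac{\|(p_2,\dots,p_n)\|}{\|p\|}\right)\le c\left(\frac1{n\beta}+\beta\sqrt n\right)=\frac{2c}{n^{1/4}}.\qquad∎$$

**Remark 1.** The matrix form of the hypothesis $x_1=\alpha z$ of [2] is $\operatorname{range}X_1\subseteq\operatorname{range}Z$. For Herm, SHerm and PSD it implies $\rho\le2\sqrt2$. Indeed, $\Delta_1X_1$ is then prescribed, so the two blocks can be minimized separately. For any $\Delta\in\mathcal S$, the second block of $H$ is $\Delta_2-\mathcal P_Z\Delta_2\mathcal P_{X_2}$. The first block is $\Delta_1-\mathcal P_Z\Delta_1\mathcal P_Z$ in the linear classes, and $W_1(Z^*W_1)^\dagger W_1^*\preceq\Delta_1$ for PSD. Each block has norm at most $2\|\Delta\|$.

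Approximate inclusion gives no such bound. In any of our examples, replace $X_1$, $Y$ and $Z$ by
$$\begin{bmatrix}sI_n\\T\end{bmatrix},\qquad\begin{bmatrix}0\\Y\end{bmatrix},\qquad\begin{bmatrix}I_n\\0\end{bmatrix},$$
and take $W=0$. The first $n$ rows of a solution must vanish, and the structure then forces its first $n$ columns to vanish. The solutions of this problem of order $2n$ are thus the old ones bordered with zeros, so $\rho$ and $\gamma$ are unchanged. Yet all principal angles between the ranges of $X_1$ and $Z$ tend to $0$ as $s\to\infty$.

**Remark 2.** Inequality (10) involves only $\Delta_2$, and the first block in (11) tends to $0$. The same proof therefore gives Theorem 3 for the sets of residuals $\{KT-Y:K\succeq0\}$ of the semidefinite Procrustes problem [6] with invertible $T$.

## 5. Bounds for doubly structured dissipative mappings

Although Diss is also defined by a semidefinite constraint, it does not show the behavior of Theorem 3. We first describe the minimizer of a slightly relaxed problem.

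**Lemma 6.** *Let $\mathbb S=\mathrm{Diss}$, $\Delta\in\mathcal S$ and $R=\mathcal P_Z\Delta\mathcal P_X$. For $\varepsilon>0$, let $R_\varepsilon$ have minimal Frobenius norm subject to $G(R_\varepsilon)+\varepsilon I\succeq0$. Then $R_\varepsilon=\mathcal P_ZR_\varepsilon\mathcal P_X$, and $\Delta_0+R_\varepsilon\to H$ as $\varepsilon\to0$. If $R_\varepsilon\ne0$, then there are $F,\hat U,\hat V,T$ as in (5) and $\hat\Lambda\succeq0$ such that*
$$R_\varepsilon=\hat U\hat\Lambda T\hat V^*,\qquad(G(R_\varepsilon)+\varepsilon I)F=0,\qquad(\Lambda_0-\hat\Lambda)T^2+T^2(\Lambda_0-\hat\Lambda)\succeq0,$$
*where $\Lambda_0$ is the matrix of Lemma 1 for $T$ and $\hat R$.*

*Proof.* Replacing $R_\varepsilon$ by $\mathcal P_ZR_\varepsilon\mathcal P_X$ leaves $G$ unchanged and does not increase the norm, so the two matrices coincide. We have $\|R_\varepsilon\|_F\le\|R_F\|_F$, and limit points of $R_\varepsilon$ are feasible for $\varepsilon=0$. Hence $R_\varepsilon\to R_F$.

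The matrix $R$ is strictly feasible for the relaxed problem. There is therefore a Lagrange multiplier $\Lambda\succeq0$ with $R_\varepsilon=U\Lambda V^*$ and $(G(R_\varepsilon)+\varepsilon I)\Lambda=0$. For $0\ne\xi\in\operatorname{range}\Lambda$,
$$2\operatorname{Re}\,(U\xi)^*(R-R_\varepsilon)V\xi=\xi^*(G(R)+\varepsilon I)\xi>0.$$
So $U$ and $V$ are injective on $\operatorname{range}\Lambda$. Apply (5) to this subspace and write $\Lambda=F\hat\Lambda F^*$. This gives the first two relations. The third holds because its left-hand side equals
$$F^*(G(R)-G(R_\varepsilon))F=F^*(G(R)+\varepsilon I)F.\qquad∎$$

### 5.1. Type-1 mappings

Here $m=0$. No relation between the ranges of $X$ and $Z$ is assumed.

**Theorem 4.** *Let $\mathbb S=\mathrm{Diss}$ and $m=0$. Then $\nu(H)\le34\,\nu(\Delta)$ for every $\Delta\in\mathcal S$ and every unitarily invariant norm $\nu$.*

*Proof.* We use Lemma 6 and bound $\nu(R_\varepsilon)$, assuming as we may that $R_\varepsilon\ne0$. Put
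$$D=R-R_\varepsilon,\qquad P=\Delta+\Delta^*+\varepsilon I,\qquad a=\nu(\Delta)+\varepsilon\nu(I_n),\qquad\delta=\nu(D).$$
Then $P\succeq0$, $\nu(P)\le2a$ and $\nu(R)\le a$. Since $m=0$, both $U$ and $V$ are orthogonal projections, and $D=UDV$. With $\hat D=\hat U^*D\hat V=\hat R-\hat\Lambda T$, Lemma 6 gives
$$PF=(D+D^*)F=D\hat VT+D^*\hat U,\qquad F^*PF=\hat DT+T\hat D^*.\tag{13}$$

Let $\Pi_+$ and $\Pi_-$ be the coordinate projections onto the indices with $t_j>8$ and $t_j<1/8$, respectively. Put $F_+=FT^{-1}\Pi_+$ and $F_-=F\Pi_-$. The second identity in (13) gives $\nu(F_\pm^*PF_\pm)\le\delta/4$. Applying (1) to $[I~F_\pm]^*P[I~F_\pm]$, we get
$$\nu(PF_\pm)\le\sqrt{a\delta/2}\le a+\delta/8.$$
By the first identity in (13),
$$D\hat V\Pi_+=PF_+-D^*\hat UT^{-1}\Pi_+,\qquad D^*\hat U\Pi_-=PF_--D\hat VT\Pi_-.$$
Hence $\nu(\hat D\Pi_+)$ and $\nu(\Pi_-\hat D)$ are at most $a+\delta/4$.

Now split
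$$\hat\Lambda T=\hat\Lambda T\Pi_++\Pi_-\hat\Lambda T(I-\Pi_+)+(I-\Pi_-)T^{-1/2}\big(T^{1/2}\hat\Lambda T^{1/2}\big)T^{1/2}(I-\Pi_+).$$
As $\hat\Lambda T=\hat R-\hat D$, each of the first two terms has norm at most $2a+\delta/4$. By Lemma 1(iii), $0\preceq\hat\Lambda\preceq\Lambda_0$. So by Lemma 1(ii) the third term has norm at most $8\sqrt2\,a$. Therefore
$$\nu(R_\varepsilon)\le(4+8\sqrt2)a+\delta/2.$$
Since $\delta\le a+\nu(R_\varepsilon)$, we obtain $\nu(R_\varepsilon)\le(9+16\sqrt2)a\le32a$. Let $\varepsilon\to0$ and add $\nu(\Delta_0)\le2\nu(\Delta)$. ∎

### 5.2. Type-2 mappings

Once the block $\Delta_2$ is present, the logarithm returns.

**Theorem 5.** *For every $n$,*
$$\frac{\log n-1}\pi\le\rho_{\rm Diss}(n)\le\frac{\log n}\pi+6,\qquad\gamma_{\rm Diss}(n)\le4.$$

*Proof.* In Lemma 6 we have $\Lambda_0-\hat\Lambda\preceq\Lambda_0$. Parts (i) and (iii) of Lemma 1 give
$$\|R_\varepsilon\|\le\|\Lambda_0T\|+\|(\Lambda_0-\hat\Lambda)T\|\le(4+\pi^{-1}\log n)\|\Delta\|.$$
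With Lemma 2, this proves the upper bound for $\rho$. The bound for $\gamma$ follows from Lemmas 2 and 3(i).

For the lower bound, take (6) with $Y=S_n-\varepsilon I$, where $\varepsilon>0$ is fixed. We must minimize the convex function $f(K)=\|K\|_F^2+\|KT-Y\|_F^2$ over Diss. Consider the real skew-symmetric matrix $K$ with
$$K_{jl}=(S_n)_{jl}\,\frac{t_j+t_l}{2+t_j^2+t_l^2}.$$
Half the gradient of $f$ at $K$ is $\Gamma=K(I+T^2)-YT$. Its entries are
$$\Gamma_{jj}=\varepsilon t_j,\qquad\Gamma_{jl}=(S_n)_{jl}\,\frac{(t_l-t_j)(t_jt_l-1)}{2+t_j^2+t_l^2}\quad(j\ne l).$$
So $\Gamma$ is real symmetric, and $|\Gamma_{jl}|\le\min(t_j,t_l)$ for $j\ne l$. It follows that $T^{-1/2}\Gamma T^{-1/2}\to\varepsilon I$, and $\Gamma\succ0$ for large $\tau$. For every $K'\in\mathrm{Diss}$ we then have
$$f(K')-f(K)\ge2\operatorname{Re}\operatorname{trace}\big(\Gamma(K'-K)\big)=\operatorname{trace}\big(\Gamma(K'+K'^*)\big)\ge0.$$
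Thus $H=[K~~KT-Y]$, which tends to $[\,0~~\varepsilon I-\mathcal L(S_n)\,]$.

On the other hand, $[\,0~~{-Y}\,]$ is a solution, so $\mu_2\le1+\varepsilon$. Hence
$$\rho_{\rm Diss}(n)\ge\frac{\|\mathcal L(S_n)\|-\varepsilon}{1+\varepsilon}.$$
Let $\varepsilon\to0$ and use (2). ∎

## 6. A consequence for structured eigenpair backward errors

In this section, $J,R,E,B,S$ denote the blocks of the pencil studied in [2, 13]. The pencil and its perturbations are
$$L(z)=\begin{bmatrix}0&J-R+zE&B\\(J-R)^*-zE^*&0&0\\B^*&0&S\end{bmatrix},\qquad \Delta_M=\begin{bmatrix}0&\Delta_J-\Delta_R&\Delta_B\\(\Delta_J-\Delta_R)^*&0&0\\\Delta_B^*&0&0\end{bmatrix},$$
where $\Delta_J^*=-\Delta_J$ and $\Delta_R\succeq0$, as in [2]. The block $E$ is not perturbed. Given pairs $(\lambda_j,u_j)\in\mathbb C\times\mathbb C^{2n+m}$ for $j=1,\dots,k$, call $\Delta_M$ *admissible* if $(L(\lambda_j)-\Delta_M)u_j=0$ for all $j$.

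**Corollary 1.** *If an admissible perturbation exists, then the one of minimal Frobenius norm has spectral norm at most $6+\pi^{-1}\log(4k)$ times the least possible. If admissible perturbations are also required to have $\Delta_B=0$, the same holds with the factor $34$.*

*Proof.* The matrix $\Delta=[\Delta_R-\Delta_J~~{-\Delta_B}]$ ranges over all matrices with a dissipative first block. We have $\|\Delta_M\|=\|\Delta\|$ and $\|\Delta_M\|_F=\sqrt2\|\Delta\|_F$. Admissibility prescribes $\Delta X$ and $\Delta^*Z$, where $Z$ and $X$ consist of the first $n$ and the last $n+m$ rows of $[u_1~\cdots~u_k]$. Now apply Lemma 4 and Theorem 5.

If $\Delta_B=0$, the last block row of the equations does not involve the perturbation. The other two rows form a Type-1 problem, and Theorem 4 applies. ∎

We do not claim that these factors are sharp for the pencils $L(z)$.

## References

1. B. Adhikari and R. Alam, *Structured mapping problems for linearly structured matrices*, arXiv:1309.2522.
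2. M. K. Baghel and P. Sharma, *Doubly structured mapping problems of the form $\Delta x=y$ and $\Delta^*z=w$*, arXiv:2208.12429.
3. M. Bakonyi, V. G. Kaftal, G. Weiss and H. J. Woerdeman, *Bounds for operator/Hilbert–Schmidt norm minimization using entropy*, Indiana Univ. Math. J. 46 (1997), 405–425.
4. R. Bhatia, *Matrix Analysis*, Springer, 1997.
5. J. Bourgain, *New Banach space properties of the disc algebra and $H^\infty$*, Acta Math. 152 (1984), 1–48.
6. N. Gillis and P. Sharma, *A semi-analytical approach for the positive semidefinite Procrustes problem*, arXiv:1612.01354.
7. V. Kaftal, D. Larson and G. Weiss, *Quasitriangular subalgebras of semifinite von Neumann algebras are closed*, J. Funct. Anal. 107 (1992), 387–401.
8. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. 34 (1970), 43–68.
9. D. S. Mackey, N. Mackey and F. Tisseur, *Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras*, SIAM J. Matrix Anal. Appl. 29 (2008), 1389–1410.
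10. R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl. 14 (1993), 1152–1167.
11. C. Mehl, V. Mehrmann and P. Sharma, *Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations*, SIAM J. Matrix Anal. Appl. 37 (2016), 1625–1654.
12. C. Mehl, V. Mehrmann and P. Sharma, *Stability radii for real linear Hamiltonian systems with perturbed dissipation*, BIT 57 (2017), 811–843.
13. C. Mehl, V. Mehrmann and P. Sharma, *Structured eigenvalue/eigenvector backward errors of matrix pencils arising in optimal control*, Electron. J. Linear Algebra 34 (2018), 526–560.
14. G. Pisier, *Interpolation between $H^p$ spaces and non-commutative generalizations I*, Pacific J. Math. 155 (1992), 341–368.
15. W. Rudin, *Projections on invariant subspaces*, Proc. Amer. Math. Soc. 13 (1962), 429–432.
16. R. T. Wang, C.-K. Li and L.-H. Lim, *Generalized matrix nearness problems II*, arXiv:2605.30181.

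## Appendix A. Proof of Lemma 3

The main step separates the large and the small singular values of $U\Lambda V^*$ while keeping both parts of $\Lambda$ semidefinite.

**Lemma 7.** *Let $U$ and $V$ be injective, let $\Lambda\succeq0$ have rank $r\ge1$, and let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $U\Lambda V^*$. For $\lambda>0$ put*
$$e=\sum_j\max(\sigma_j-\lambda,0),\qquad f=\frac1\lambda\sum_j\min(\sigma_j,\lambda)^2.$$
*Then $\Lambda=\Lambda_1+\Lambda_2$ with $\Lambda_1,\Lambda_2\succeq0$ and*
$$\|U\Lambda_1V^*\|_1\le e+2\sqrt{ef},\qquad\|U\Lambda_2V^*\|_F\le\sqrt{\lambda f}.$$

*Proof.* Write $\Lambda=BB^*$ with $B\in\mathbb C^{n,r}$, and let $U\Lambda V^*=P_1\Sigma P_2^*$ be a reduced singular value decomposition. Since $UB$ and $VB$ have full column rank, there is an invertible $A$ with
$$UB=P_1\Sigma^{1/2}A,\qquad(VB)^*=A^{-1}\Sigma^{1/2}P_2^*.$$
Put $\Sigma_\lambda=\operatorname{diag}(\min(\sigma_j,\lambda))$ and $D=(\Sigma_\lambda\Sigma^{-1})^{1/2}\preceq I$. By the polar decomposition, there is a unitary $\Omega$ with $\Omega DAA^*D^{-1}\succ0$. Define
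$$\Theta=A^{-1}D\Omega DA.$$
Then $A\Theta A^*=D(\Omega DAA^*D^{-1})D\succ0$, so $\Theta$ is Hermitian positive definite. It is similar to the contraction $D\Omega D$. Hence $\Theta\preceq I$ and $\det\Theta=\det D^2$. Using $x\ge1+\log x$ twice, we obtain
$$\operatorname{trace}(D^2\Omega)=\operatorname{trace}\Theta\ge r-\sum_{\sigma_j>\lambda}\log(\sigma_j/\lambda)\ge r-e/\lambda.$$
Also $|\operatorname{trace}((I-D^2)\Omega)|\le\operatorname{trace}(I-D^2)\le e/\lambda$. Therefore
$$\|I-\Omega\|_F^2=2(r-\operatorname{Re}\operatorname{trace}\Omega)\le4e/\lambda.$$

Take $\Lambda_1=B(I-\Theta)B^*$ and $\Lambda_2=B\Theta B^*$. Then
$$U\Lambda_1V^*=P_1\big(\Sigma-\Sigma_\lambda+\Sigma_\lambda^{1/2}(I-\Omega)\Sigma_\lambda^{1/2}\big)P_2^*,\qquad U\Lambda_2V^*=P_1\Sigma_\lambda^{1/2}\Omega\Sigma_\lambda^{1/2}P_2^*.$$
The square of the Schatten $4$-norm of $\Sigma_\lambda^{1/2}$ is $\|\Sigma_\lambda\|_F=\sqrt{\lambda f}$. Both bounds now follow from Hölder's inequality. ∎

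*Proof of Lemma 3.* By bordering, we may assume that $U$ and $V$ are injective.

(i) Let $\mathcal B=\{R:\|R\|\le2\alpha,\ \|R\|_F\le2\beta\}$. Suppose that the compact convex set $G(\mathcal B)$ misses the semidefinite cone. Then there is a nonzero $\Lambda\succeq0$ such that, with $M=U\Lambda V^*=P_1\Sigma P_2^*$,
$$\operatorname{trace}(\Lambda G(R))=\operatorname{trace}(\Lambda Q)+2\operatorname{Re}\operatorname{trace}(M^*R)<0\quad\text{for all }R\in\mathcal B.\tag{14}$$
Let $r$ be the rank of $\Lambda$. If $\alpha\sqrt r\le\beta$, then $R=\alpha P_1P_2^*$ lies in $\mathcal B$, and
$$\operatorname{trace}(M^*R)=\alpha\|M\|_1\ge\operatorname{Re}\operatorname{trace}(M^*R').$$
As $G(R')\succeq0$, this contradicts (14).

Otherwise, by continuity, there is $\lambda>0$ with $\alpha\|\Sigma_\lambda\|_F/\lambda=\beta$. For this $\lambda$ we have $\beta\sqrt{\lambda f}=\alpha f$. Apply Lemma 7. From $\operatorname{trace}(\Lambda_1G(R'))\ge0$ and $\operatorname{trace}(\Lambda_2G(R''))\ge0$ we get
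$$\operatorname{trace}(\Lambda Q)\ge-2\alpha\big(e+2\sqrt{ef}\big)-2\alpha f\ge-4\alpha(e+f).$$
The matrix $R=(2\alpha/\lambda)P_1\Sigma_\lambda P_2^*$ lies in $\mathcal B$ and has $\operatorname{trace}(M^*R)=2\alpha(e+f)$. This again contradicts (14).

(ii) Apply (i) to $G$ and to $-G$. This gives $R_+,R_-\in\mathcal B$ with $G(R_+)\succeq0\succeq G(R_-)$. Use (5) on $\mathbb C^n$, and define Hermitian matrices $\Lambda$ and $\Lambda_0$ by
$$\Lambda T^2+T^2\Lambda=F^*G(R_+)F,\qquad\Lambda_0T^2+T^2\Lambda_0=F^*\big(G(R_+)-G(R_-)\big)F.$$
By (5), $\Lambda_0$ is the matrix of Lemma 1 for $\hat R_+-\hat R_-$. The first assertion of Lemma 1(iii), applied to $\Lambda_0-\Lambda$, gives $\Lambda\preceq\Lambda_0$. The second then gives $\nu(\Lambda T)\le2\nu(R_+-R_-)$.

Put $R=R_+-\hat U\Lambda T\hat V^*$. By (5), $F^*G(R)F=0$, and $F$ is invertible, so $G(R)=0$. Finally, $\|R\|\le2\alpha+8\alpha$ and $\|R\|_F\le2\beta+8\beta$. ∎
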